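\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\naf}{\mathop{\mathtt{not}}}
\newcommand{\ground}{\mathsf{Ground}}
\newcommand{\SM}{\mathsf{SM}}
\newcommand{\DG}{\mathsf{DG}}
\newcommand{\In}{\mathsf{In}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Cut}{\mathsf{Cut}}
\newcommand{\Tok}{\mathsf{Tok}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\PC}{\mathcal{P}_{\mathcal{C}}}
\newcommand{\nil}{[\,]}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\leftarrow}
\newcommand{\p}[1]{\mathit{#1}}

\title{The families of stable models definable in FP2}
\author{Claude}
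\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
FP2 is a decidable class of normal logic programs with function symbols, introduced by Baselice and Bonatti. Its programs have no ground odd-cycles, so they cannot discard unwanted models by means of denials. We determine which families of models they can specify nevertheless, when auxiliary predicates and function symbols may be hidden and input predicates are called with ground arguments. A mapping from inputs to families of interpretations is definable in FP2 iff its values are nonempty and closed, and their finite restrictions can be computed primitive recursively from a primitive recursively bounded part of the input. Such a mapping can always be defined \emph{faithfully}, with exactly one stable model for each intended interpretation. The same theorem holds with elementary functions for FP2 programs without local variables, and with computable functions for the finitary programs that are consistent with every input. Faithfulness has a price. We exhibit a finitary program without ground odd-cycles in which a query of depth $n$ depends on $O(n)$ atoms, while in every faithful FP2 equivalent some query of depth at most $n$ depends on $2^{\Omega(n)}$ atoms. For this program $O(2^n)$ atoms suffice.
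\end{abstract}

\noindent\textbf{Keywords:} Answer set programming with function symbols, Expressiveness, Odd-cycles, Signed programs.

\section{Introduction}

An answer set program describes a family of solutions. The usual method is to generate candidates and then remove the bad ones with denials, which are odd-cycles in disguise. In the presence of function symbols this method endangers decidability, and for this reason finitary programs \cite{Bon04} admit only finitely many odd-cyclic atoms. The class FP2 of Baselice and Bonatti \cite{BB10} goes further, in order to make class membership decidable. Wherever recursion does not strictly decrease a norm, it forbids odd-cycles already in the \emph{predicate} dependency graph. It is natural to ask what is lost in this way. \emph{Which families of solutions can still be described, with one stable model per solution, and at what cost?}

There are two obvious ways of avoiding denials, and neither answers the question. The first is to guess freely and overrule the bad guesses. Then many stable models represent the same solution, which spoils counting and enumeration. The second is to offer a choice only when the previous choices permit it. The ground program then has no odd-cycles. However, the precondition of a choice depends on both outcomes of the earlier choices, and this creates an odd-cycle among predicates, so the program is not in FP2.

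We show that FP2 is as expressive as its semantic properties allow. The stable models of an FP2 program form a nonempty closed family that depends on the input facts in a primitive recursively continuous way. Conversely, every such family is defined by an FP2 program, with one stable model per solution (Theorem~\ref{thm:main}). The construction represents a solution by its position in the lexicographic order, that is, by a Dedekind cut. This makes the dependence of later choices on earlier ones monotonic, and monotonic dependencies need no odd-cycles. One consequence is that FDNC programs and finitely-ground programs, which are syntactically incomparable with FP2, have faithful FP2 equivalents whenever they are consistent.

Cuts spend exponentially many atoms on a sequence of choices. We also prove, without complexity-theoretic assumptions, that an exponential overhead is unavoidable in general (Theorem~\ref{thm:lower}). The witness is a small action theory about a token that moves among four places. It has a linear encoding if we give up either the one-to-one correspondence or the predicate-level test for odd-cycles. If we keep both, then relevant ground subprograms must be exponential in the number of actions.

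Section~\ref{sec:prelim} recalls FP2, and Section~\ref{sec:spec} introduces specifications and their continuity. Section~\ref{sec:bound} shows that continuity is necessary. Section~\ref{sec:constr} provides the two constructions needed for the converse, which are combined in Section~\ref{sec:main}. Section~\ref{sec:cost} contains the lower bound. Earlier work is discussed in Section~\ref{sec:related}, before the conclusions.

\section{Preliminaries and notation}\label{sec:prelim}

A \emph{program} $P$ is a finite set of normal rules $A\la L_1,\dots,L_r$ over a finite language. Ground programs, such as the instantiation $\ground(P)$, may be infinite. The set of stable models of $P$ is $\SM(P)$. A variable of a rule is \emph{local} if it does not occur in the head. The \emph{norm} $|\vec t\,|$ of a tuple of terms counts the occurrences of variables and function symbols, constants included. The norm of a literal is that of its argument tuple. If $X$ is a set of ground atoms, then $X|_n$ is the finite set of its members with norm at most $n$. The $e$-fold iterate of a function $h$ is $h^e$.

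The \emph{atom dependency graph} of a ground program has an edge from the head of each rule to each atom in its body. The edge is negative if that atom is negated. An atom \emph{depends} on the atoms reachable from it by nonempty paths. We write $\DG_a(P)$ for the graph of $\ground(P)$, and $\DG_p(P)$ for the analogous graph on predicates. An \emph{odd-cycle} is a cycle with an odd number of negative edges. A program $P$ is \emph{call-consistent} if $\DG_p(P)$ has no odd-cycles. It is \emph{finitely recursive} if each atom depends on finitely many atoms in $\DG_a(P)$, and \emph{finitary} if, in addition, only finitely many atoms lie on odd-cycles.

A \emph{component} is a strongly connected component of $\DG_p(P)$. A $C$-atom is an atom whose predicate is in component $C$. A body literal is \emph{recursive} if its predicate is in the component of the head.

We now recall FP2 \cite{BB10}. A \emph{selection index mapping} $\mu$ assigns a set of argument positions to each predicate, and $L[\mu]$ is the tuple of selected arguments of $L$. It is \emph{complete} for a predicate if it selects all of its positions. A mapping $\pi$ is a \emph{recursion pattern} if each component $C$ satisfies one of the following conditions, where $A$ ranges over the heads of the rules of $C$ and $L$ over their recursive literals:
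\begin{itemize}
\item $|L[\pi]\sigma|<|A[\pi]\sigma|$ for all grounding substitutions $\sigma$;
\item $C$ has no odd-cycles, $\pi$ is complete for the predicates of $A$ and $L$, and $|L\sigma|\le|A\sigma|$ for all but finitely many groundings $\sigma$ of $A$ and $L$.
\end{itemize}
We call the components of the first kind \emph{decreasing} and the remaining ones \emph{even}. Components without recursive literals are decreasing, so $\pi$ is complete for all the predicates of an even component. A \emph{call pattern} is a mapping $\tau$ that contains a recursion pattern and such that each rule, after a suitable permutation of its body, satisfies:
\begin{description}
\item[(S1)] each variable of $L_i[\tau]$, and each variable of $L_i$ if $L_i$ is negative, occurs in $A[\tau]$ or in a positive $L_j$ with $j<i$;
\item[(S2)] each variable of the rule occurs in $A[\tau]$ or in a positive body literal.
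\end{description}
FP2 is the class of programs that have a call pattern. For such programs $\DG_a(P)$ has no odd-cycles, because its cycles lie within even components.

A \emph{splitting set} of a ground program $G$ is a set $U$ of atoms that contains all the atoms on which its members depend. Let $G_U$ be the set of rules of $G$ with head in $U$. We use two facts.
\begin{description}
\item[(Sp1)] The stable models of $G$ are the sets $N\cup N'$, where $N\in\SM(G_U)$ and $N'$ is a stable model of the program obtained from $G\setminus G_U$ by evaluating in $N$ the literals over $U$ \cite{LT94}.
\item[(Sp2)] If $U$ is a union of splitting sets $U_\lambda$, then a set $N\subseteq U$ is in $\SM(G_U)$ iff $N\cap U_\lambda\in\SM(G_{U_\lambda})$ for all $\lambda$.
\end{description}
Fact (Sp2) holds because taking reducts and least models commutes with restriction to a splitting set. The next lemma is the principle behind reasoning with finitary programs \cite{Bon04}.

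\begin{lemma}[Extension]\label{lem:ext}
Let $G$ be a countable ground program in which each atom depends on finitely many atoms. If the splitting set $U$ contains all the atoms that lie on odd-cycles, then $\SM(G_U)=\{M\cap U\mid M\in\SM(G)\}$.
\end{lemma}

\begin{proof}
One inclusion is (Sp1). For the other, exhaust the atoms by splitting sets $U=U_0\subseteq U_1\subseteq\cdots$ with finite differences. A finite ground program without odd-cycles has a stable model \cite{Fag94}. Hence, by (Sp1), each stable model of $G_{U_i}$ extends to one of $G_{U_{i+1}}$. The union of these extensions is stable by (Sp2).
\end{proof}

Throughout, $\CC$ is one of three classes of total functions: the \emph{elementary}, the \emph{primitive recursive}, or the \emph{computable} ones. Finite objects are coded as strings. A function is in $\CC$ iff a Turing machine computes it within a time bound in $\CC$. On arguments $n\ge1$, each elementary function is bounded by an iterate of $n\mapsto2^n$. Each primitive recursive function is likewise bounded by some $F_r$, where $F_0(n)=n+1$ and $F_{i+1}(n)=F_i^{\,n+1}(n)$. See \cite{MR67,Sch16} for these classical facts.

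\section{Specifications and continuity}\label{sec:spec}

An \emph{interface} consists of a finite set $\Sigma$ of function symbols, with at least one constant, and two disjoint finite sets of \emph{input} and \emph{output predicates}. Let $\In$ and $\Out$ be the corresponding sets of ground atoms over $\Sigma$. An \emph{input} is a possibly infinite subset of $\In$. A \emph{specification} $\Phi$ maps each input $I$ to a family $\Phi(I)$ of subsets of $\Out$.

The language of a program over an interface may have further predicates and function symbols. Input predicates must not occur in rule heads. When we say that such a program is in FP2, we require a call pattern that is complete for the input predicates. Otherwise a single call could have infinitely many answers.

\begin{definition}
A program $P$ \emph{defines} $\Phi$ if $\Phi(I)=\{M\cap\Out\mid M\in\SM(P\cup I)\}$ for all inputs $I$. It does so \emph{faithfully} if, moreover, $M\mapsto M\cap\Out$ is injective on each $\SM(P\cup I)$.
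\end{definition}

This notion of faithfulness is Janhunen's \cite{Jan06}. Let $\Phi_n(I)=\{O|_n\mid O\in\Phi(I)\}$.

\begin{definition}
A specification $\Phi$ is \emph{$\CC$-continuous} if:
\begin{description}
\item[(C1)] each $\Phi(I)$ is nonempty;
\item[(C2)] each $\Phi(I)$ is \emph{closed}, that is, it contains every $O\subseteq\Out$ such that $O|_n\in\Phi_n(I)$ for all $n$;
\item[(C3)] there are $g,\varphi\in\CC$ such that $\Phi_n(I)=\varphi(n,I|_{g(n)})$ for all $n$ and $I$.
\end{description}
\end{definition}

\begin{example}\label{ex:disc}
Let $\Sigma=\{0,s\}$. With no input predicates, the family of all sets of numerals without two consecutive members is $\CC$-continuous for all three classes $\CC$. The family of all finite sets of numerals violates (C2). Now consider the following program, with input predicate $e$ and output predicate $a$:
\[
a\la\naf b.\qquad b\la\naf a.\qquad f(X)\la e(X),a,\naf f(X).
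\]
It is finitely recursive and consistent with every input. However, $\Phi(\emptyset)=\{\emptyset,\{a\}\}$, while $\Phi(\{e(s^m(0))\})=\{\emptyset\}$ for all $m$. So no function $g$ satisfies (C3).
\end{example}

To each $\CC$ we associate a class of programs $\PC$:
\begin{center}
\begin{tabular}{l|l}
$\CC$ & $\PC$\\\hline
elementary & FP2 programs without local variables\\
primitive recursive & FP2 programs\\
computable & finitary programs that are consistent with every input
\end{tabular}
\end{center}

\section{Bounding dependencies}\label{sec:bound}

An FP2 program with local variables need not be finitely recursive. It becomes so when useless rule instances are removed.

\begin{definition}
A \emph{cover} of $P$ is a set $G\subseteq\ground(P)$ in which each atom depends on finitely many atoms, and such that $\SM(G\cup I)=\SM(P\cup I)$ for all inputs $I$. For a given cover, $U(A)$ denotes the least splitting set that contains the atom $A$.
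\end{definition}

\begin{lemma}\label{lem:cover}
Every $P\in\PC$ has a cover $G$ such that the function $A\mapsto G_{U(A)}$ is in $\CC$.
\end{lemma}

\begin{proof}
\emph{Finitary programs.} Take $G=\ground(P)$. The claim is trivial if the Herbrand universe is finite. Otherwise $P$ has no local variables, since a local variable would give some atom infinitely many successors. So the rules with a given head are found by matching, and a graph traversal computes $G_{U(A)}$.

For the other two cases fix patterns $\pi\subseteq\tau$. Let $c\ge2$ bound the norms of the atoms of $P$ and the lengths of its bodies. If $m\ge1$ and the variables of some arguments of an atom of $P$ are bound to terms of norm at most $m$, then those arguments get total norm at most $cm$. Choose $d$ such that $|B|\le\max(|A|,d)$ for every edge from $A$ to $B$ within an even component.

\emph{FP2 without local variables.} Take $G=\ground(P)$. An edge from an atom of norm at most $m$, where $m\ge1$, leads to an atom of norm at most $cm$. Suppose that a path enters a component at an atom of norm at most $m$. In a decreasing component it has at most $m$ edges. In an even component its norms do not exceed $m+d$. Thus the norms are at most $c^{m+1}(m+d)$, up to and including the first atom outside the component. Composing this bound once per component gives an elementary bound on the norms in $U(A)$. Hence the traversal is elementary.

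\emph{FP2.} Let $D$ be the least model of $P^+\cup\In$, where $P^+$ is $P$ without its negative literals. Let $G$ consist of the ground instances whose positive body is contained in $D$. The least model of any reduct of $P\cup I$ is contained in $D$, so $\SM(G\cup I)=\SM(P\cup I)$.

Say that a monotonic function $f$ \emph{bounds} a ground atom $A$ if the following holds for all $m\ge\max(1,|A[\tau]|)$: the atoms on which $A$ depends in $G$ have norm at most $f(m)$, and so does $A$ if $A\in D$. The identity bounds all atoms with an input predicate. For the other atoms we claim that, if $h$ is monotonic, $h(m)\ge cm$ and $e\ge1$, then:
\begin{quote}
$(*)$ if $h^e$ bounds all the body atoms of the rules of $G$ with head $A$, then $h^{3ce}$ bounds $A$.
\end{quote}
Let $A\la L_1,\dots,L_r$ be such a rule, and let $m_i=h^{i(e+1)}(m)$. We show by induction on $i$ that $L_i$, and all the atoms on which it depends, have norm at most $m_i$. By (S1), $|L_i[\tau]|\le cm_{i-1}\le h(m_{i-1})$. If $L_i$ is negative, then the same bound holds for $|L_i|$; if it is positive, then it belongs to $D$. The hypothesis of $(*)$ now yields the bound $h^e(h(m_{i-1}))=m_i$. Finally, (S2) gives $|A|\le h(m_c)\le h^{3ce}(m)$. This proves $(*)$, because $A$ is the head of a rule of $G$ if $A\in D$.

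Next we show, by induction over the components, that the atoms of each component $C$ have a common primitive recursive bound. Let $h$ be such a bound for the components below $C$, with $h(m)\ge cm$.
\begin{itemize}
\item Let $C$ be decreasing. By $(*)$ and induction on $j$, the function $h^{(3c)^{j+1}}$ bounds the $C$-atoms with $|A[\pi]|\le j$. Since $|A[\pi]|\le|A[\tau]|$, the primitive recursive function $m\mapsto h^{(3c)^{m+1}}(m)$ bounds all $C$-atoms.
\item Let $C$ be even. Then $|A|=|A[\tau]|\le m$, so $A$ and the $C$-atoms reachable from it have norm at most $m+d$. Repeat the proof of $(*)$ for their rules, with $m+d$ in place of $m$ and $e=1$. Recursive literals are already known to have norm at most $m+d$. The other literals, and the atoms on which they depend, get norm at most $h^{2c}(m+d)$. So $m\mapsto h^{2c}(m+d)$ bounds all $C$-atoms.
\end{itemize}
Therefore the norms in $U(A)$ have a primitive recursive bound in terms of $|A|$, and $G$ is a cover. A derivation of $A$ from $P^+\cup\In$ uses only atoms of $U(A)$. Hence membership in $D$, membership in $G$, and $G_{U(A)}$ can all be computed by primitive recursively bounded searches.
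\end{proof}

\begin{proposition}\label{prop:nec}
The specification $\Phi$ defined by a program $P\in\PC$ is $\CC$-continuous.
\end{proposition}

\begin{proof}
Let $G$ be the cover given by Lemma~\ref{lem:cover}. Condition (C1) is assumed for finitary programs. For FP2 it follows from Lemma~\ref{lem:ext} with $U=\emptyset$.

Let $U_n$ be the least splitting set that contains $\Out|_n$ and the fixed finite set of atoms that lie on odd-cycles. By Lemma~\ref{lem:ext},
\[
\Phi_n(I)=\{N\cap\Out|_n\mid N\in\SM(G_{U_n}\cup(I\cap U_n))\}.
\]
Together with Lemma~\ref{lem:cover} this gives (C3), where $g(n)$ is the largest norm in $U_n$.

For (C2), let $M_n\in\SM(G\cup I)$ agree with $O$ on $\Out|_n$. Some subsequence of $(M_n)$ converges atom by atom to a set $M$, and $M\cap\Out=O$. On each finite splitting set, $M$ agrees with some $M_n$. Hence $M$ is stable by (Sp2).
\end{proof}

\section{Deterministic specifications and cuts}\label{sec:constr}

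The converse needs two ingredients. The first performs deterministic computations, and the second makes all the choices.

\subsection{Deterministic specifications}

The following lemma uses the familiar method of running a machine against a clock \cite{MR67}. We give the rules in full, because they must meet the syntactic restrictions of $\PC$.

\begin{lemma}\label{lem:det}
Let $I\mapsto\{\psi(I)\}$ be $\CC$-continuous. There is a program $P\in\PC$, in which only input predicates are negated, such that the atoms with an output predicate in the unique stable model of $P\cup I$ are exactly those of $\psi(I)$. This remains true if function symbols are added to the language. In the two FP2 cases, the call pattern is complete for the output predicates.
\end{lemma}

\begin{proof}
All the auxiliary symbols below are fresh. \emph{Letters} are unary function symbols, and the string $a_1\cdots a_n$ is the term $a_1(\cdots a_n(\nil)\cdots)$. Each function or predicate symbol $f$ of the interface has a \emph{code letter} $\bar f$. The \emph{code} of an atom is its postfix notation. Strings also serve as numerals for their lengths, and $s$ is a fixed letter. A rule that mentions an unspecified letter $a$ or $b$ is included for all letters.

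\emph{The machine.} Take a deterministic Turing machine, with one tape that is infinite to the right, that behaves as follows. Given the reversed code of $A\in\Out$, it computes $g(|A|)$, asks once about each atom of $\In|_{g(|A|)}$, and uses $\varphi$ to accept iff $A\in\psi(I)$. It rejects all other strings of code letters. It asks about an atom by entering a state $q_?$, with the code of the atom written from the head rightwards, and it resumes in $q_{\mathrm{yes}}$ or $q_{\mathrm{no}}$. Its running time has a bound in $\CC$ that does not depend on the answers.

\emph{Encoding.} In the next rules $o$ is an output predicate of arity $k$, $f\in\Sigma$ has arity $m$, and $h$ is an interface symbol. In the second rule $j$ is smaller than the arity of $h$, and $\vec X$ has length $j$.
\[
\begin{array}{l}
o(X_1,\dots,X_k)\la \p{enc}(\p{cell}_{o,k}(X_1,\dots,X_k,\nil),\nil).\\
\p{enc}(\p{cell}_{h,j+1}(f(\vec Y),\vec X,S),W)\la \p{enc}(\p{cell}_{f,m}(\vec Y,\p{cell}_{h,j}(\vec X,S)),W).\\
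\p{enc}(\p{cell}_{h,0}(S),W)\la \p{enc}(S,\bar h(W)).\\
\p{enc}(\nil,W)\la \p{clock}(W,W).
\end{array}
\]
The first argument of $\p{enc}$ is a stack of symbols with their unvisited arguments. An atom $A\in\Out$ is thus reduced to $\p{clock}(W,W)$, where $W$ is its reversed code. If an argument of $o$ contains a symbol outside $\Sigma$, then the reduction fails. Both recursive rules preserve the norm.

\emph{Simulation.} A configuration is a term $q(L,R)$, where $R$ is the tape from the head onwards and $L$ is the reversed remainder. Let $\alpha\Rightarrow\beta$ abbreviate the rules $\p{run}(a(C),K,\alpha)\la\p{run}(C,K,\beta)$. An instruction that reads $x$ in state $q$, writes $y$ and enters $q'$ becomes
\[
q(L,x(R))\Rightarrow q'(y(L),R)\qquad\text{or}\qquad q(b(L),x(R))\Rightarrow q'(L,b(y(R))),
\]
according to its direction. For each state $q$ that reads the tape, add $q(L,\nil)\Rightarrow q(L,\p{blank}(\nil))$. Questions are handled as follows, for all $f\in\Sigma$ and all input predicates $e$, with $k$ the respective arity:
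\[
\begin{array}{rcl}
q_?(L,R)&\Rightarrow&\p{dec}(R,\nil,L,R),\\
\p{dec}(\bar f(V),[X_k,\dots,X_1|S],L,R)&\Rightarrow&\p{dec}(V,[f(X_1,\dots,X_k)|S],L,R),\\
\p{dec}(\bar e(V),[X_k,\dots,X_1],L,R)&\Rightarrow&q_{\mathrm{yes}}(L,R),\\
\p{dec}(\bar e(V),[X_k,\dots,X_1],L,R)&\Rightarrow&q_{\mathrm{no}}(L,R).
\end{array}
\]
The last two lines get the additional body literals $e(X_1,\dots,X_k)$ and $\naf e(X_1,\dots,X_k)$, respectively. Finally, add the fact $\p{run}(C,K,q_{\mathrm{acc}}(L,R))$ for the accepting state.

Let $q_0$ be the initial state. There is $\theta\in\CC$ such that, for each string $W$ of $n$ code letters, at most $\theta(n)$ transitions can be made from $q_0(\nil,W)$, whatever the answers. It remains to provide a long enough clock $C$.

\emph{Elementary case.} Choose $r$ such that the $r$-fold exponential bounds $\theta$. With $\p{clock}_0=\p{clock}$ and $0\le i<r$, add:
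\[
\begin{array}{ll}
\p{clock}_i(N,W)\la\p{dup}_i(N,\nil,W). &
\p{flat}_i([\p{pair}(X,Y)|S],N,W)\la\p{flat}_i([X,Y|S],N,W).\\
\p{dup}_i(a(N),T,W)\la\p{dup}_i(N,\p{pair}(T,T),W). &
\p{flat}_i([\nil|S],N,W)\la\p{flat}_i(S,s(N),W).\\
\p{dup}_i(\nil,T,W)\la\p{flat}_i([T],\nil,W). &
\p{flat}_i(\nil,N,W)\la\p{clock}_{i+1}(N,W).\\
\p{clock}_r(N,W)\la\p{run}(N,\nil,q_0(\nil,W)). &
\end{array}
\]
Stage $i$ turns a string of length $n$ into a complete binary tree, and then counts its $2^n$ leaves.

\emph{Primitive recursive case.} Choose $r$ such that $F_r$ bounds $\theta$. For $0\le i<r$, add:
\[
\begin{array}{ll}
\p{fg}_0(X,s(X)). & \p{it}_i(\nil,X,Y)\la\p{fg}_i(X,Y).\\
\p{fg}_{i+1}(X,Y)\la\p{it}_i(X,X,Y). & \p{it}_i(a(N),X,Y)\la\p{fg}_i(X,V),\p{it}_i(N,V,Y).\\
\multicolumn{2}{l}{\p{clock}(N,W)\la\p{fg}_r(N,C),\p{run}(C,\nil,q_0(\nil,W)).}
\end{array}
\]
By induction on $i$, $\p{fg}_i$ relates each string of length $n$ to exactly one string, of length $F_i(n)$.

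In both cases the program is in FP2. Let $\pi$ select the first argument of $\p{run}$, $\p{dup}_i$ and $\p{it}_i$; their components are decreasing. Let it select all the arguments of $\p{enc}$ and $\p{flat}_i$; their recursive rules are positive and never increase the norm. No other predicate is recursive. Let $\tau$ select all arguments except the last ones of $\p{fg}_i$ and $\p{it}_i$. Then (S1) and (S2) hold. Local variables occur only in the primitive recursive case.

\emph{Computable case.} When the clock runs out, restart with a longer one. Here $\bar f$ ranges over the code letters:
\[
\begin{array}{ll}
\p{clock}(N,W)\la\p{chk}(W,N,W). & \p{chk}(\nil,N,W)\la\p{run}(N,\p{pair}(N,W),q_0(\nil,W)).\\
\p{chk}(\bar f(V),N,W)\la\p{chk}(V,N,W). & \p{run}(\nil,\p{pair}(N,W),Y)\la\p{clock}(s(N),W).
\end{array}
\]
For a reversed code $W$, the atom $\p{clock}(W,W)$ is derivable iff the machine accepts $W$. We must check that \emph{all} ground atoms depend on finitely many atoms. There are no local variables, so $\DG_a(P)$ is finitely branching. An $\p{enc}$-atom reaches only $\p{enc}$-atoms of the same norm. By K\"onig's lemma, it remains to exclude an infinite path through $\p{clock}$, $\p{chk}$ and $\p{run}$.

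Such a path must restart infinitely often, because the other rules from $\p{chk}$ to $\p{chk}$ and from $\p{run}$ to $\p{run}$ shorten the first argument. So, for some $N$ and $W$, it visits $\p{clock}(s^i(N),W)$ for all $i$. Since it passes through $\p{chk}$, the term $W$ is a string of code letters. Since it reaches the next restart, it makes at least $i$ transitions from $q_0(\nil,W)$. For large $i$ this contradicts the bound $\theta$. Thus $P$ is finitely recursive. It has no odd-cycles and is consistent with every input, because it is stratified.
\end{proof}

\subsection{Choosing a branch without odd-cycles}

\emph{Words} are the terms built from a constant $\eps$ and unary symbols $0$ and $1$. We write $w0$ and $w1$ for the \emph{children} $0(w)$ and $1(w)$ of $w$. A \emph{pruned tree} is a nonempty prefix-closed set $T$ of words, each of which has a child in $T$. A \emph{branch} of $T$ is an infinite binary sequence whose prefixes are all in $T$. Let $\Cut$ be the following program:
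\[
\begin{array}{ll}
\multicolumn{2}{l}{\p{word}(\eps).\qquad\p{word}(W0)\la\p{word}(W).\qquad\p{word}(W1)\la\p{word}(W).}\\[3pt]
\p{ge}(\eps). & \p{le}(\eps).\\
\p{ge}(W0)\la\p{ge}(W). & \p{le}(W1)\la\p{le}(W).\\
\p{ge}(W1)\la\p{word}(W),\naf\p{le}(W). & \p{le}(W0)\la\p{word}(W),\naf\p{ge}(W).\\
\p{ge}(W1)\la\p{ge}(W),t(W1),\naf\p{le}(W0).\quad & \p{le}(W0)\la\p{le}(W),t(W0),\naf\p{ge}(W1).
\end{array}
\]
The atoms $\p{ge}(w)$ and $\p{le}(w)$ compare lexicographically the chosen branch, truncated to the length of $w$, with $w$. They say that it is at least $w$ and at most $w$, respectively.

There are no local variables, and no recursive literal has a larger norm than its head. Within the component $\{\p{ge},\p{le}\}$, an edge is negative iff it joins different predicates. So $\Cut$ is call-consistent, finitely recursive, and in FP2 with the complete call pattern.

\begin{lemma}[Cuts]\label{lem:cut}
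Let $T$ be a pruned tree. The stable models of $\Cut\cup\{t(w)\mid w\in T\}$ correspond bijectively to the branches of $T$. In the model of a branch $x$, both $\p{ge}(w)$ and $\p{le}(w)$ hold iff $w$ is a prefix of $x$. For each prefix $w$ of $x$, $\p{ge}(w1)$ holds iff $w1$ is a prefix of $x$.
\end{lemma}

\begin{proof}
By induction on derivations, $\p{word}$, $\p{ge}$ and $\p{le}$ can hold only of words. Call a word $w$ \emph{low} if only $\p{ge}(w)$ holds, \emph{high} if only $\p{le}(w)$ holds, and \emph{current} if both hold. The word $\eps$ is current. The rules for the four $\p{ge}$- and $\p{le}$-atoms of the children of $w$ mention only those four atoms, the atoms of $w$, and $t$. By (Sp1) and (Sp2), the stable models are therefore obtained by treating the words in order of length.
\begin{itemize}
\item If $w$ is low, then $\p{ge}(w0)$ and $\p{ge}(w1)$ are derived, and no rule for $\p{le}(w0)$ or $\p{le}(w1)$ applies. Both children are low.
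\item If $w$ is high, then both children are high, by symmetry.
\item If $w$ is current, then $\p{ge}(w0)$ and $\p{le}(w1)$ are derived. The remaining rules are
\[
\p{ge}(w1)\la t(w1),\naf\p{le}(w0).\qquad \p{le}(w0)\la t(w0),\naf\p{ge}(w1).
\]
If $w\in T$, then they have exactly one stable model for each child of $w$ in $T$. In that model the child is current. Its sibling is low if it is $w0$, and high if it is $w1$.
\end{itemize}
By induction, there is exactly one current word of each length, and it belongs to $T$. The only choices are those of the next current word.
\end{proof}

\section{The expressiveness of FP2}\label{sec:main}

We can now prove the characterization.

\begin{theorem}\label{thm:main}
For each of the three classes $\CC$ and each specification $\Phi$, the following are equivalent:
\begin{enumerate}
\item $\Phi$ is $\CC$-continuous;
\item $\Phi$ is defined by a program in $\PC$;
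\item $\Phi$ is faithfully defined by a call-consistent program in $\PC$.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly 3 implies 2, and 2 implies 1 by Proposition~\ref{prop:nec}. Assume 1. List $\Out$ as $A_0,A_1,\dots$ by increasing norm, breaking ties lexicographically. This enumeration and its inverse are elementary. Identify each subset of $\Out$ with its characteristic sequence, padded with zeros if $\Out$ is finite. Let $T_I$ be the set of prefixes of the members of $\Phi(I)$. By (C1), $T_I$ is a pruned tree. By (C2), its branches are exactly the members of $\Phi(I)$.

Extend $\Sigma$ with fresh symbols for words. Whether a word $w$ of length $i$ is in $T_I$ can be read off $\Phi_n(I)$, where $n$ is the largest norm of an $A_j$ with $j<i$. By (C3), Lemma~\ref{lem:det} applies to
\[
\psi_1(I)=\{t(w)\mid w\in T_I\},
\]
where input atoms that contain the new symbols are ignored. Let $P_1$ be the resulting program.

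Given a set $E$ of $\p{ge}$-atoms, let $w_0=\eps$. Let $w_{i+1}=w_i1$ if $\p{ge}(w_i1)\in E$, and $w_{i+1}=w_i0$ otherwise. Define
\[
\psi_2(E)=\{A_i\mid w_{i+1}=w_i1\}.
\]
This function satisfies (C3) with elementary $g$ and $\varphi$. So Lemma~\ref{lem:det} yields a program $P_2$ whose only input predicate is $\p{ge}$.

Let $P=P_1\cup\Cut\cup P_2$, with auxiliary symbols kept apart. Each of the three parts calls only itself and the preceding part, through a predicate that is complete in the call patterns of both. Hence call-consistency, call patterns, finite recursion and the absence of local variables all pass from the parts to $P$.

By (Sp1) and Lemmas~\ref{lem:det} and~\ref{lem:cut}, $P\cup I$ has exactly one stable model for each branch $x$ of $T_I$. In particular it is consistent, and $P\in\PC$. In the model of $x$ the words $w_i$ are the prefixes of $x$, so the true output atoms are exactly those of $x$.
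\end{proof}

In particular, no FP2 or finitary program defines the specification of Example~\ref{ex:disc}. Without input predicates the theorem takes a simpler form.

\begin{corollary}\label{cor:noinput}
A family of subsets of $\Out$ is definable in $\PC$, and then faithfully so, iff it is nonempty and closed and a function in $\CC$ decides whether a given finite set of literals over $\Out$ is satisfied by some member.
\end{corollary}

\begin{proof}
This decision problem and the computation of $\Phi_n$ reduce to each other in elementary time.
\end{proof}

Families with a single member show that the three classes $\PC$ have strictly increasing expressiveness. Now call $P$ a \emph{faithful equivalent} of a program $Q$ if it faithfully defines $\SM(Q)$, where the interface consists of the language of $Q$ and has no input predicates.

\begin{corollary}\label{cor:classes}
Let $Q$ be consistent.
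\begin{enumerate}
\item If $Q$ consists of an FP2 program and some possibly nonground denials, then $Q$ has a faithful equivalent in FP2 iff the conjunctions of ground literals that it credulously entails form a primitive recursive set.
\item If $Q$ is finitely-ground or an FDNC program, then it has a faithful equivalent in FP2 without local variables.
\item Let $Q=Q_1\cup Q_2$ over a common language, where $Q_1$ is in FP2, $Q_2$ has finitely many stable models, all finite, and no predicate defined in $Q_1$ occurs in $Q_2$. Then $Q$ has a faithful equivalent in FP2.
\end{enumerate}
\end{corollary}

\begin{proof}
We apply Corollary~\ref{cor:noinput}.

1) The stable models of the FP2 part form a closed family, and so do the models of each ground denial. Their intersection $\SM(Q)$ is closed, too.

2) A finitely-ground program has finitely many stable models, all finite \cite{CCIL08}. For FDNC we use the representation theorem of \cite{ES10}. It provides a finite set of interpretations over the constants and a finite set of \emph{knots}, which are labelled trees of depth at most one. The stable models are exactly the forests built by starting from one of these interpretations and attaching a matching knot to each term introduced. Moreover, a matching knot is always available. So $\SM(Q)$ is closed. Its restrictions to norm $n$ are found by trying all the ways of attaching knots down to depth $n$, which takes elementary time.

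3) By (Sp1), $\SM(Q)$ is the finite union of the families $\SM(Q_1\cup N)$ with $N\in\SM(Q_2)$. Each $Q_1\cup N$ is in FP2, and finite unions preserve the conditions of Corollary~\ref{cor:noinput}.
\end{proof}

Point 3 covers the compositions by which odd-cycles are added to FP2 in \cite[Sec.~7]{BB10}. So, for a fixed program without inputs, those compositions yield no new family except the empty one.

\section{The cost of faithfulness}\label{sec:cost}

$\Cut$ uses exponentially many atoms to make $n$ choices. In this section we show that such an overhead is sometimes necessary.

A token occupies one of the places $1,2,3,4$. A request to move it from $a$ to $b$ may succeed or fail if the token is at $a$, and it fails otherwise. The interface has the symbols for words, a binary function symbol $\p{do}_{ab}$ for each of the twelve pairs $a\ne b$, the input predicate $\p{req}$, and the output predicate $\p{moved}$. The term $\eps$ is a \emph{situation} of depth $0$. If $s$ is a situation of depth $n$ and $l$ is a ground term, called a \emph{label}, then $\p{do}_{ab}(l,s)$ is a situation of depth $n+1$.

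In all the rules of this section $\sigma$ stands for $\p{do}_{ab}(L,S)$, and $a,b,d$ range over the places, with $a\ne b$. Let $\Tok$ be the program
\[
\begin{array}{ll}
\p{moved}(\sigma)\la\p{req}(\sigma),\p{at}_a(S),\naf\p{stayed}(\sigma).\quad & \p{at}_b(\sigma)\la\p{moved}(\sigma).\\
\p{stayed}(\sigma)\la\p{req}(\sigma),\naf\p{moved}(\sigma). & \p{at}_d(\sigma)\la\p{at}_d(S),\p{stayed}(\sigma).\\
\p{at}_1(\eps). &
\end{array}
\]
Let $\Theta$ be the specification that it defines. It does so faithfully, because $\p{req}$ and $\p{moved}$ determine the other predicates.

If $s$ has depth $n$, then $\p{moved}(s)$ depends on at most $7(n+1)$ atoms. The only ground cycles are the even ones between $\p{moved}(s)$ and $\p{stayed}(s)$. There are no local variables and no rule increases the norm. The only condition of FP2 that fails is the absence of odd-cycles in $\DG_p(\Tok)$, which contains the cycle $\p{at}_1\to\p{stayed}\to\p{moved}\to\p{at}_1$.

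\begin{proposition}\label{prop:upper}
Let $s$ range over the situations of depth $n\ge1$.
\begin{enumerate}
\item $\Theta$ is defined by an FP2 program with a cover in which $|U(\p{moved}(s))|=O(n)$.
\item $\Theta$ is faithfully defined by an FP2 program with a cover in which $|U(\p{moved}(s))|=O(2^n)$.
\end{enumerate}
\end{proposition}

\begin{proof}
1) Toss a coin at every term, and ignore it where there is no choice:
\[
\begin{array}{ll}
\p{heads}(S)\la\naf\p{tails}(S). & \p{tails}(S)\la\naf\p{heads}(S).\\
\p{moved}(\sigma)\la\p{req}(\sigma),\p{at}_a(S),\p{heads}(\sigma).\quad & \p{at}_b(\sigma)\la\p{req}(\sigma),\p{at}_a(S),\p{heads}(\sigma).\\
\p{at}_a(\sigma)\la\p{req}(\sigma),\p{at}_a(S),\p{tails}(\sigma). & \p{at}_d(\sigma)\la\p{req}(\sigma),\p{at}_d(S).\quad(d\ne a)\\
\p{at}_1(\eps). &
\end{array}
\]
Every outcome of the tosses yields a member of $\Theta(I)$, and each member is obtained by letting $\p{heads}$ coincide with $\p{moved}$. The component of the $\p{at}_d$ is decreasing and that of the coins is even. The full instantiation is the required cover.

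2) Run $\Cut$ along each sequence of situations. Give its atoms a new first argument: $\eps$ in the facts, $S$ where the old argument is $W$, and $\sigma$ where it is $W0$ or $W1$. Delete the literal $t(\sigma,W0)$, replace $t(\sigma,W1)$ by $\p{pos}_b(\sigma,W1)$, and add
\[
\begin{array}{ll}
\p{pos}_1(\eps,\eps). & \p{pos}_d(\sigma,W0)\la\p{req}(\sigma),\p{pos}_d(S,W).\\
\p{pos}_b(\sigma,W1)\la\p{req}(\sigma),\p{pos}_a(S,W).\quad & \p{moved}(\sigma)\la\p{word}(S,W),\p{ge}(\sigma,W1),\p{le}(\sigma,W1).
\end{array}
\]
The components of $\p{word}$ and of the $\p{pos}_d$ decrease in the first argument, and $\{\p{ge},\p{le}\}$ is still even. A call pattern selects all arguments but the second one of $\p{word}$.

By the case analysis of Lemma~\ref{lem:cut}, a stable model amounts to a choice of one current word $w(s)$ for each situation $s$. For $s'=\p{do}_{ab}(l,s)$, the choice $w(s')=w(s)0$ is always available. The choice $w(s')=w(s)1$ is available iff $\p{req}(s')$ and $\p{pos}_a(s,w(s))$ hold, and $\p{moved}(s')$ holds iff it is taken. These are the choices of $\Tok$, because by induction on depth $\p{pos}_d(s,w(s))$ holds iff $\p{at}_d(s)$ does in $\Tok$.

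For the cover, drop the instances of the last rule whose $\p{word}$-atom is false. Let $s_i$ be the situation of depth $i$ on the way to $s$. Then $\p{moved}(s)$ depends only on atoms $\p{req}(s_i)$ and on atoms with arguments $(s_i,w)$, where $w$ is a word of length $i\le n$.
\end{proof}

\subsection{Ordering stable models}

Let $P$ be in FP2 or call-consistent. List its components as $C_1,\dots,C_k$, so that no edge leads to a later component. Call a component \emph{signed} if it has no odd-cycles. The other components are decreasing, and hence contain no ground cycles.

The predicates of a signed component can be coloured white and black, so that an internal edge is negative iff it joins different colours. To do this, use the parity of the negative edges on a path from a fixed predicate. For sets $u,v$ of atoms of a signed component, write $u\sqsubseteq v$ if each white atom of $u$ is in $v$ and each black atom of $v$ is in $u$.

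For a set of atoms $x$, let $x^i$ be the set of its $C_i$-atoms, and let $x^{<i}=x^1\cup\dots\cup x^{i-1}$. Write $x<y$ if, for some signed $C_i$,
\[
x^{<i}=y^{<i},\qquad x^i\ne y^i,\qquad x^i\sqsubseteq y^i.
\]

\begin{lemma}\label{lem:height}
If $x_1<\dots<x_\ell$ are subsets of a finite set $U$, then $\ell\le(|U|+1)^k$.
\end{lemma}

\begin{proof}
For signed $C_i$, let $\rho_i(x)$ be the number of white atoms of $x^i$ minus the number of black ones. Otherwise let $\rho_i(x)=0$. Each $\rho_i$ takes at most $|U|+1$ values, and $(\rho_1,\dots,\rho_k)$ increases lexicographically along the sequence.
\end{proof}

Let $H$ be a finite set of ground instances of $P$ and input facts, and let $U$ be a splitting set of $H$. An \emph{extension} of $x\in\SM(H_U)$ is a stable model $x'$ of $H$ such that $x'\cap U=x$. The next lemma says that a binary choice orders its two outcomes, and that this order persists as long as one side has no choice.

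\begin{lemma}[Persistence]\label{lem:pers}
Let $x,y\in\SM(H_U)$.
\begin{enumerate}
\item If $x$ has exactly two extensions, then they are comparable under $<$.
\item If $x<y$ and one of them has exactly one extension, then $x'<y'$ for all extensions $x'$ of $x$ and $y'$ of $y$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $i$, and let $V$ be the splitting set of all the atoms of $C_1,\dots,C_{i-1}$. Let $z\in\SM(H_V)$, and let $u\subseteq U^i$. Take the rules of $H$ whose heads are $C_i$-atoms outside $U$. Evaluate their literals over $V$ in $z$, and those over $U^i$ in $u$. Let $E(z,u)$ be the set of stable models of the resulting program. We need two claims.

\emph{Claim A. If $z\cap U=x^{<i}$, then the extensions $x'$ of $x$ with $x'^{<i}=z$ have as their $C_i$-parts exactly the sets $x^i\cup v$ with $v\in E(z,x^i)$.}

By (Sp2), $x\cup z\in\SM(H_{U\cup V})$. By (Sp1), the sets $x\cup z\cup v$ are the ways of continuing it to the remaining $C_i$-atoms. Each of them continues to a stable model of $H$ by Lemma~\ref{lem:ext}, since $H$ has no odd-cycles.

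\emph{Claim B. If $C_i$ is signed, then $E(z,u)$ has a least and a greatest element under $\sqsubseteq$, and both are monotonic in $u$.}

In a rule with a white head, the positive $C_i$-literals are white and the negated ones are black. The opposite holds for black heads. For a set $Y$ of black atoms, let $\Gamma_u(Y)$ be the least model of the reduct by $Y$ of the evaluated rules with white heads. For a set $X$ of white atoms, define $\Delta_u(X)$ in the same way from the rules with black heads. Both operators reverse inclusion. When $u$ increases under $\sqsubseteq$, the set $\Gamma_u(Y)$ grows and $\Delta_u(X)$ shrinks.

The members of $E(z,u)$ are the sets $X\cup\Delta_u(X)$ such that $X=\Gamma_u(\Delta_u(X))$. The operator $\Gamma_u\circ\Delta_u$ is monotonic in $X$ and in $u$. So it has a least and a greatest fixed point, and both are monotonic in $u$. Since $X\cup\Delta_u(X)$ is $\sqsubseteq$-monotonic in $X$ and $u$, the claim follows.

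1) Let $C_i$ be the first component on which the two extensions differ, and let $z$ be their common part below it. By Claim~A, $E(z,x^i)$ has exactly two elements. A finite ground program without cycles has only one stable model, so $C_i$ is signed. By Claim~B, the two elements are the least and the greatest one.

2) Let $C_i$ witness $x<y$, and suppose that $y'$ is the only extension of $y$. Let $x'$ be an extension of $x$, and put $z=x'^{<i}$. Then $z\cap U=x^{<i}=y^{<i}$, and $E(z,y^i)$ is nonempty by Claim~B. By Claim~A and the uniqueness of $y'$, we have $y'^{<i}=z$ and $E(z,y^i)=\{y'^i\setminus U\}$. Therefore
\[
x'^i\setminus U\ \sqsubseteq\ \max E(z,x^i)\ \sqsubseteq\ \max E(z,y^i)\ =\ y'^i\setminus U.
\]
Together with $x^i\sqsubseteq y^i$ and $x^i\ne y^i$, this gives $x'<y'$. If instead $x$ has only one extension, then argue symmetrically with least elements.
\end{proof}

\subsection{An exponential lower bound}

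We issue requests one at a time, each with a label that the part of the program examined so far does not mention. The requests are chosen so that a chain of stable models grows by a constant factor at each step.

\begin{theorem}\label{thm:lower}
Let $P$ be an FP2 program or a call-consistent program, with $k$ components, that faithfully defines $\Theta$. For every cover $G$ of $P$ and every $n\ge1$, there is a situation $s$ of depth at most $n$ and norm at most $(n+1)^2$ such that
\[
|U(\p{moved}(s))|\ \ge\ \frac{(13/12)^{n/k}-1}{n}.
\]
\end{theorem}

\begin{proof}
Let $\beta$ be the right-hand side. Consider the situations of depth at most $n$ whose labels are words of length $n$. Their norm is at most $n(n+2)+1=(n+1)^2$. Suppose that $|U(\p{moved}(s))|<\beta$ for all of them. We shall construct such situations $s_0=\eps,s_1,\dots,s_n$, where $s_{j+1}$ has the form $\p{do}_{ab}(l,s_j)$. Put
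\[
I_j=\{\p{req}(s_1),\dots,\p{req}(s_j)\},\qquad
U_j=\bigcup_{1\le i\le j}U(\p{moved}(s_i)),\qquad
H_j=G_{U_j}\cup(I_j\cap U_j).
\]

\emph{Choosing the labels.} We have $|U_j|<n\beta<2^n$. So, once $a$ and $b$ are chosen, we can pick a word $l$ of length $n$ such that $\p{req}(s_{j+1})\notin U_j$. Then $U_j$ is a splitting set of $H_{j+1}$ and $(H_{j+1})_{U_j}=H_j$.

\emph{Models are histories.} The members of $\Theta(I_j)$ are the possible histories of the token under the first $j$ requests. They are subsets of $\{\p{moved}(s_1),\dots,\p{moved}(s_j)\}$, and hence of $U_j$. So restriction to $\Out$ factors as
\[
\SM(P\cup I_j)\ \longrightarrow\ \SM(H_j)\ \longrightarrow\ \Theta(I_j).
\]
The first map is onto by Lemma~\ref{lem:ext}, and the composite is bijective by faithfulness. Hence the second map is bijective.

Let the \emph{place} of $x\in\SM(H_j)$ be the final place of the token in its history. The extensions of $x$ in $\SM(H_{j+1})$ correspond to the continuations of this history. Thus, if $s_{j+1}=\p{do}_{ab}(l,s_j)$, then a model with place $a$ has exactly two extensions, with places $a$ and $b$. Any other model has exactly one extension, with unchanged place.

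\emph{Growing a chain.} We maintain a sequence $x_1<\dots<x_\ell$ in $\SM(H_j)$, with $\ell\ge(13/12)^j$, in which consecutive models have different places. For $j=0$ it consists of the empty model.

Given such a sequence, choose for each $r\le\ell$ a place $b_r$ that differs from the places of $x_r$ and of its at most two neighbours. This is possible because there are four places. There are twelve pairs of distinct places, so some pair $(a,b)$ equals $(\text{place of }x_r,\,b_r)$ for at least $\ell/12$ indices $r$. Call these indices \emph{selected}, and use $(a,b)$ for $s_{j+1}$.

Replace each selected $x_r$ by its two extensions in increasing order, as Lemma~\ref{lem:pers}(1) allows. Replace every other $x_r$ by its extension with unchanged place. Of two consecutive models $x_r,x_{r+1}$, at most one has place $a$, so at least one has a single extension. By Lemma~\ref{lem:pers}(2), the new sequence is increasing. Its consecutive places are still different, because the neighbours of a selected model are not selected and their places are neither $a$ nor $b$. Its length is at least $13\ell/12$.

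After $n$ steps, Lemma~\ref{lem:height} yields
\[
(13/12)^n\le(|U_n|+1)^k<(n\beta+1)^k=(13/12)^n,
\]
a contradiction.
\end{proof}

The proof uses only finite inputs. Hence the bound holds even if $P$ is required to be correct and faithful on finite inputs only.

\section{Related work}\label{sec:related}

The closest results are the \emph{representation theorems for stable models} of Marek, Nerode and Remmel \cite{MNR94}. They show that, up to a recursive one-to-one coding, the families of stable models of finite normal programs are the sets of branches of recursive trees. Cenzer, Marek and Remmel \cite[Thms.~1.1 and~1.2]{CMR13} refine this correspondence. In particular, they match the decidable, recursively bounded trees with the programs that are decidable, in a sense defined there, and have the recursive finite support property. The idea of viewing stable models as branches comes from these works. Theorem~\ref{thm:main} differs from them as follows:
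\begin{itemize}
\item Their subclasses of programs are defined by semantic conditions. FP2 and its fragment without local variables are syntactic and decidable.
\item They place no restriction on odd-cycles. Here a one-to-one correspondence is obtained with call-consistent programs, which is the purpose of $\Cut$.
\item Theorem~\ref{thm:main} reproduces the intended interpretations literally on the output predicates, and uniformly in the input.
\end{itemize}

\emph{Characterizations of computable sets} by terminating programs concern a single model. K\"unzi \cite{Kue93} describes a class of logic programs that computes the primitive recursive sets, and Bezem \cite{Bez89} shows that recurrent programs compute all total recursive functions. Lemmas~\ref{lem:cover} and~\ref{lem:det} belong to this tradition. The estimate for decreasing components follows the classical argument that nested recursion on one variable stays primitive recursive \cite{Pet67}. The restart rule is a variant of Davis's method for making a machine halt from every configuration \cite{Dav56}. Condition (C2) reflects the compactness of finitely recursive programs \cite{BBC09}.

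\emph{Signed and call-consistent programs} were studied by Kunen \cite{Kun89}, Turner \cite{Tur94} and Fages \cite{Fag94}. Claim~B in Lemma~\ref{lem:pers} is the usual monotonicity argument for signings. Chains of fixed points are also a known tool for monotone Boolean networks \cite{ARS17}. The new steps in Section~\ref{sec:cost} are the persistence of the order across several components and the adaptive construction of a long chain. Alviano, Faber and Woltran \cite{AFW14} ask whether guaranteed consistency limits expressiveness. They embed the reasoning tasks of propositional programs into \emph{super-coherent} programs, which may still contain odd-cycles. We are not aware of an earlier lower bound that separates the atom-level and the predicate-level prohibition of odd-cycles.

\section{Summary and conclusions}\label{sec:concl}

With hidden auxiliary symbols and ground calls to the input, FP2 defines exactly the specifications that are primitive recursively continuous, and it defines all of them faithfully. The same holds with elementary functions when local variables are excluded, and with computable functions for the finitary programs that are consistent with every input. In all three cases, the only recursion through negation that is needed is that of the two unary predicates $\p{ge}$ and $\p{le}$ of $\Cut$.

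Testing odd-cycles on predicates instead of atoms therefore costs no expressiveness among these finitary programs, but it can enlarge relevant subprograms exponentially. For the token domain, the best faithful FP2 encodings need $2^{\Theta(n)}$ relevant atoms for $n$ actions, while $\Tok$ itself needs $O(n)$. This is a concrete reason for extending FP2 with a test that takes norms into account, since every odd-cycle of $\DG_p(\Tok)$ contains an edge along which the norm strictly decreases.

The programs of Theorem~\ref{thm:main} establish definability and make no claim to efficiency. The lower bound concerns covers, which must serve all inputs. In terms of the norm $N$ of the query it is $2^{\Omega(\sqrt N)}$. We leave open whether it can be raised to $2^{\Omega(N)}$, and whether a similar bound holds for specifications without input predicates.

\end{document}
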